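# Commutativity with convex closure characterizes normalized bilinear combination of evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuzzolin proved that Dempster's rule commutes with convex closure in the belief space. We extend this theorem to a necessary and sufficient condition. We consider rules, possibly partial, for which a mixture is combinable exactly when one of its components is, and which have, in each argument, a conditional subspace not contained in a line. Such a rule commutes with convex closure in both arguments if and only if it is the normalization of a positive bilinear map, apart from an explicitly described freedom in its domain. The frame is arbitrary, and no continuity, injectivity, symmetry or associativity is assumed. On finite frames with at least three elements, we then list the associative rules which commute with convex closure and intersect consistent categorical evidence. On the same frames, Dempster's rule is the only associative rule which commutes with convex closure and has Dempster's conditional subspaces in both arguments.

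**Index Terms**

Theory of evidence, belief space, Dempster's rule, convex closure, bilinear map, conditional subspace, associativity.

## I. Introduction

The *theory of evidence* of Dempster [8] and Shafer [14] describes a body of evidence by a *belief function* (b.f.), and pools two bodies of evidence by *Dempster's rule* $\oplus$. In the geometric approach of Cuzzolin [3], begun with Frezza [7], the belief functions on a finite frame form a simplex $\mathcal B$. The main theorem of [3] (Theorem 8 there) says that $\oplus$ commutes with the convex closure operator:

$$b\oplus Cl(b_1,\dots,b_k)=Cl(b\oplus b_i:\ b_i\text{ combinable with }b).\tag{1}$$

It yields a description of the *conditional subspace* $\langle b\rangle$, the set of all b.f. obtainable from $b$ by combination.

Later work has proceeded one rule at a time. Affine combinations under Dempster's rule are treated in [2]. The rules of Yager [17] and of Dubois and Prade [9], and the disjunctive rule, are studied in [4], starting from binary frames; see also [5]. The geometry of other rules remains on the agenda in [6]. Two questions underlie this programme: which rules satisfy (1), and how far does this geometry determine Dempster's rule?

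We answer the first question under a mixture condition on the domain and a non-degeneracy condition, neither of which can be dropped. Property (1) in both arguments is then equivalent to normalized bilinearity (Theorem 1). Cuzzolin's theorem is one instance of the sufficiency part. We use the necessity part to answer the second question on finite frames (Theorems 2 and 3, Corollary 3).

Linearity is a hypothesis in several axiomatic studies of combination. Klawonn and Smets [11] assume that evidence acts by a specialization matrix, and linearity is an axiom for Smets' $\alpha$-junctions [15]. Here it is derived, up to normalization, from an identity between sets.

The closest mathematical results are forms of the fundamental theorem of projective geometry. Injective segment-preserving maps on convex domains of dimension at least two are linear-fractional [1]. Páles [13] obtained the same conclusion without injectivity, for maps with non-collinear range which respect open segments, and we use his theorem. Noor and Yang [12] recently applied the fundamental theorem to the updating of a fixed probabilistic prior. These results concern one variable. In two variables, Zanella [18] related injective line-preserving maps on a product of whole projective spaces to the Segre embedding. A combination rule is given only on a convex set, is not injective, and may be undefined on part of the boundary. Our main task is to join its one-variable representations into a single bilinear map, and to control that map on the boundary.

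Section II recalls the basic notions, and Section III introduces general rules. Section IV proves the representation theorem. Sections V and VI treat associativity and conditional subspaces.

## II. The theory of evidence

### A. Belief functions and the belief space

Let $\Theta$ be a finite frame with $n$ elements. A *basic probability assignment* is a probability distribution $m_b$ on the non-empty subsets of $\Theta$. Its belief function is $b(A)=\sum_{B\subseteq A}m_b(B)$, and the sets of positive mass are its *focal elements*. The *basis*, or categorical, b.f. $b_A$ gives mass one to $A$. We abbreviate $b_{\{\theta\}}$ to $b_\theta$. The $b_A$ are linearly independent and $b=\sum_A m_b(A)b_A$, so they are the vertices of the *belief space* $\mathcal B$ [3].

Let $V$ be the linear span of $\mathcal B$, let $K=\{\lambda b:\lambda\ge0,\ b\in\mathcal B\}$, and put $\tau(v)=v(\Theta)$. The functional $\tau$ is linear and equals $1$ on $\mathcal B$. Hence three points of $\mathcal B$ are non-collinear exactly when they are linearly independent.

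We write $v\sim w$ if $v=\lambda w$ for some $\lambda>0$. Closed and open segments are denoted by $[x,y]$ and $]x,y[$, with $]x,x[\,=\{x\}$.

### B. Dempster's rule

Let $D:V\times V\to V$ be the bilinear map with $D(b_A,b_B)=b_{A\cap B}$ if $A\cap B\ne\emptyset$, and $D(b_A,b_B)=0$ otherwise. Two b.f. are combinable by Dempster's rule when $D(b,b')\neq0$, and then

$$b\oplus b'=\frac{D(b,b')}{\tau(D(b,b'))}.$$

By (1), $\langle b\rangle$ is the convex closure of those $b\oplus b_A$ which exist.

## III. Rules of combination in the belief space

### A. Definitions

In the following definitions and in Theorem 1, $\mathcal B$ may be any convex set of belief functions on a finite or infinite frame. We use only that $\mathcal B$ is convex and lies in the hyperplane $\tau=1$. The value $0$ stands for "not combinable".

*Definition 1:* A *rule* is a map $\star:\mathcal B\times\mathcal B\to\mathcal B\cup\{0\}$ such that each section $f=b\star(\cdot)$ or $f=(\cdot)\star b$ satisfies the *mixture condition*

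$$f(\alpha x+(1-\alpha)y)=0\iff f(x)=f(y)=0\qquad(0<\alpha<1).\tag{2}$$

Dempster's rule satisfies (2), and so does every operation defined on all pairs.

For $S\subseteq\mathcal B$, let $b\star S$ and $S\star b$ be the sets of *non-zero* values taken on $S$ by the two sections. The sets $b\star\mathcal B$ and $\mathcal B\star b$ are the *conditional subspaces* of $\star$.

*Definition 2:* A rule *commutes with convex closure* if, for every $b$ and every finite $S\subseteq\mathcal B$,

$$b\star Cl(S)=Cl(b\star S),\qquad Cl(S)\star b=Cl(S\star b).\tag{3}$$

It is *non-degenerate* if some $b\star\mathcal B$ is not contained in a line, and some $\mathcal B\star b'$ is not contained in a line.

On the belief space of a frame with at least two elements, every rule with a neutral element is non-degenerate.

Call a bilinear map $T:V\times V\to V$ *positive* if $T(K,K)\subseteq K$. Its *normalization* is $T/\tau(T)$, with value $0$ where $T$ vanishes. This is a rule, because $\tau(T)$ is non-negative on $\mathcal B\times\mathcal B$ and affine in each argument.

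*Definition 3:* A pair $(b,b')$ is *singular* for a positive bilinear map $T$ if the linear maps $T(b,\cdot)$ and $T(\cdot,b')$ have the same one-dimensional range. That range is then $\mathbb Rc$ for some $c\in\mathcal B$. We say that $T$ *represents* $\star$ if

1. $b\star b'\sim T(b,b')$ at every non-singular pair;
2. $b\star b'\in\{c,0\}$ at every singular pair.

At a singular pair, each argument alone forces the outcome $c$, and only combinability is left open. If $T$ represents $\star$, then $b\star b'$ always belongs to the ranges of both $T(b,\cdot)$ and $T(\cdot,b')$. In particular,

$$b\star\mathcal B\text{ or }\mathcal B\star b'\text{ has more than one point}\ \Longrightarrow\ (b,b')\text{ is non-singular}.\tag{4}$$

### B. Example: the binary frame

Let $\Theta=\{\theta,\eta\}$. Before normalizing Dempster's sum, multiply the terms $m_b(\theta)m_{b'}(\theta)$ and $m_b(\eta)m_{b'}(\eta)$ by arbitrary positive constants. The new rule is still a normalized bilinear map, and it agrees with $\oplus$ whenever one argument is a basis b.f. We shall see that it satisfies (3), is associative, and has the conditional subspaces $\langle b\rangle$. Thus these properties do not determine $\oplus$ on a binary frame. On every larger finite frame they do.

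## IV. Commutativity and bilinearity

### A. The representation theorem

**Theorem 1:** *Let $\mathcal B$ be a convex set of belief functions and $\star$ a non-degenerate rule on $\mathcal B$. Then $\star$ commutes with convex closure if and only if it is represented by a positive bilinear map. This map is unique up to a positive factor. The "if" part does not require non-degeneracy.*

We first study single sections, and then join them.

### B. Maps of one argument

We rely on the following result of Páles [13, Theorem 2].

*Proposition 1:* Let $f$ map a convex subset $C$ of a real vector space into a real vector space. Suppose that $f(C)$ is not contained in a line, and that $f(]x,y[)\subseteq\,]f(x),f(y)[$ for all $x,y\in C$. Then $f$ is the quotient of an affine map by a real affine function which is positive on $C$.

If $C$ lies in the hyperplane $\tau=1$, the numerator is the restriction of a linear map $L$, so that $f(x)\sim Lx$ on $C$.

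*Lemma 1:* Let $Q$ be a linear map of rank at least two between finite-dimensional spaces, and $G$ a polynomial map between the same spaces. Suppose that $G(y)$ and $Qy$ are linearly dependent for all $y$ in a non-empty open set. Then $G=gQ$ for a scalar polynomial $g$. If $G$ is linear, $g$ is constant.

*Proof:* The equations $G_iQ_j=G_jQ_i$ between coordinates hold identically. Two coordinates of $Q$, say $Q_1$ and $Q_2$, are independent linear forms, hence coprime. So $G_1=gQ_1$, and then $G_i=gQ_i$ for all $i$. The last claim follows by comparing degrees. ■

We also apply Lemma 1 to linear maps compared on a relatively open subset of the hyperplane $\tau=1$, by passing to the open cone over that subset.

Let $X\subseteq\mathcal B$ be convex. Call $f:X\to\mathcal B\cup\{0\}$ *admissible* if it satisfies (2) and, for every finite $S\subseteq X$, its non-zero values on $Cl(S)$ form the convex closure of its non-zero values on $S$.

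*Lemma 2:* Let $f$ be admissible.

(a) Let $f(x)\ne0$. If $f(y)=0$, then $f=f(x)$ on $[x,y]\setminus\{y\}$. Otherwise $f$ maps $[x,y]$ monotonically and continuously onto $[f(x),f(y)]$.

(b) If the non-zero values of $f$ are not contained in a line, there is a linear map $L$ with $f(x)\sim Lx$ for all $x\in X$.

*Proof:* (a) The first claim is immediate from the definition. In the second case $f$ does not vanish on $[x,y]$, and maps it onto $[f(x),f(y)]$. It is monotone because $p\in[x,q]$ implies $f(p)\in[f(x),f(q)]$. A monotone surjection between intervals is continuous.

(b) The set $C=\{f\neq0\}$ is convex by (2). We show that $f$ respects open segments in $C$, adapting the Ceva configuration used in [13]. This is clear when the endpoints have equal images. Otherwise call the endpoints $x_1,x_2$, and choose $x_3\in C$ so that the three images are non-collinear. Write $f(v)$ for $f(v/\tau(v))$, and put

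$$I_{ij}=\{s\in\mathbb R:\ f(x_i+e^sx_j)\in\,]f(x_i),f(x_j)[\,\}\qquad(i\ne j).$$

By (a), $I_{ij}$ is an interval with more than one point. Also $I_{ji}=-I_{ij}$.

Let $i,j,k$ be distinct, $s\in I_{ij}$ and $t\in I_{jk}$. Set $p=x_i+e^sx_j+e^{s+t}x_k$. Then $f(p)$ lies on each of the segments

$$[f(x_i+e^sx_j),f(x_k)],\qquad[f(x_i),f(x_j+e^tx_k)],\qquad[f(x_j),f(x_i+e^{s+t}x_k)].$$

Let $c_i,c_j,c_k$ be its barycentric coordinates in the image triangle. The first segment gives $c_i>0\iff c_j>0$, and the second gives $c_j>0\iff c_k>0$. So all three are positive, and the third segment gives $s+t\in I_{ik}$.

Thus $I_{ij}+I_{jk}\subseteq I_{ik}$, and

$$I_{12}+(I_{23}-I_{23})\subseteq I_{13}+I_{32}\subseteq I_{12}.$$

Since $I_{23}-I_{23}$ is a neighbourhood of zero, $I_{12}=\mathbb R$, as required.

Proposition 1 now gives $f\sim L$ on $C$. If $f(y)=0$, then $f((x+y)/2)=f(x)$ for every $x\in C$, whence $Ly\in\mathbb Rf(x)$. Two different values $f(x)$ force $Ly=0$. ■

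### C. Behaviour at exceptional points

The next lemma extends a representation from a dense set, with no assumption on the dimension of the range.

*Lemma 3:* Let $f$ be admissible on a polytope $X$, let $L$ be linear on the span of $X$, and let $h$ be a polynomial which does not vanish identically on $X$. Suppose that $f(x)\sim Lx$ for all $x\in X$ with $h(x)\ne0$. Then $L(X)\subseteq K$, and all values of $f$ lie in the range of $L$. Unless $L$ has rank one, $f(x)\sim Lx$ for all $x\in X$.

*Proof:* The set $G=\{x\in X:h(x)\ne0\}$ is dense in $X$. If $L=0$, then $f$ vanishes at a relative interior point, hence everywhere by (2). Otherwise multiply $h$ by a non-zero coordinate of $L$, so that $L$ and $f$ do not vanish on $G$. The values of $f$ at the vertices of $X$ generate a closed cone containing $L(G)$. Therefore $L(X)\subseteq K$.

Fix $x\in X$ and any $g\in G$, and put $x_s=(1-s)x+sg$. For all but finitely many $s\in[0,1]$ we have $x_s\in G$, so that $f(x_s)=Lx_s/\tau(Lx_s)$. Lemma 2(a) gives the following.

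- If $f(x)\ne0$ and $Lx\ne0$, letting $s\to0$ yields $f(x)\sim Lx$.
- If $f(x)\ne0$ and $Lx=0$, the same limit yields $f(x)=f(g)$.
- If $f(x)=0$, then $f(x_s)=f(g)$ for $s>0$, so $Lx\in\mathbb Rf(g)$.

In each case $f(x)$ is in the range of $L$. If $f(x)\not\sim Lx$, exactly one of these two vectors is non-zero, and it is a multiple of $Lg$ for every $g\in G$. Since $L(G)$ spans the range of $L$, the rank is one. ■

### D. Proof of Theorem 1

*Sufficiency.* Let $T$ represent $\star$, and fix $b$. If $L=T(b,\cdot)$ does not have rank one, then $b\star y\sim Ly$ for all $y$. The map $L$ sends the cone generated by $S$ onto the cone generated by $L(S)$. Normalizing gives the first identity in (3).

If $L$ has range $\mathbb Rc$, each side of that identity is $\{c\}$ or empty. By (2) they are empty simultaneously. The second identity is symmetric.

*Necessity and uniqueness.* Choose $x_0,y_1,y_2,y_3$ with the $x_0\star y_i$ linearly independent, and $y_0,x_1,x_2,x_3$ with the $x_i\star y_0$ linearly independent. Let $X\subseteq\mathcal B$ be a polytope containing these points, and let $E$ be its span. By (3), all non-zero values of $\star$ on $X\times X$ lie in the convex closure of those at pairs of vertices. Steps 1–3 therefore take place in finite dimension.

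*Step 1: open sets of non-collinear sections.* Choose open balls $U_i$ around the $x_0\star y_i$ so small that every triple in $U_1\times U_2\times U_3$ is linearly independent. The set

$$\{x\in X:\ x\star y_i\in U_i,\ i=1,2,3\}$$

is convex by (2) and (3). By Lemma 2(a), it contains an initial part of every segment from $x_0$ into $X$. It therefore has non-empty interior $X_1$ in the affine hull of $X$. For $x\in X_1$, Lemma 2(b) gives a linear map $L_x$ on $E$, of rank at least three, with

$$x\star y\sim L_xy\qquad(y\in X).$$

Symmetrically, there is a non-empty convex $Y_1\subseteq X$, open in the affine hull of $X$, and there are linear maps $R_y$ ($y\in Y_1$) of rank at least three with $x\star y\sim R_yx$ for $x\in X$.

By (2), $\star$ does not vanish on $X_1\times Y_1$. Fix $y_*\in Y_1$, and scale each $L_x$ so that $\tau(L_xy_*)=1$.

*Step 2: the map $x\mapsto L_x$ respects open segments.* Fix $x,x'\in X_1$. Put $P=L_x$, $Q=L_{x'}$, and $S_t=L_{(x+tx')/(1+t)}$ for $t>0$. For $y\in Y_1$ we have

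$$R_yx\sim Py,\qquad R_yx'\sim Qy,\qquad S_ty\sim R_yx+tR_yx'.$$

Hence there is $\rho(y)>0$, independent of $t$, such that

$$S_ty\sim Py+t\rho(y)Qy.\tag{5}$$

Extend $\rho$ to the open cone $U$ over $Y_1$, keeping it constant on rays.

If $Py$ and $Qy$ are dependent throughout $U$, Lemma 1 and our scaling give $P=Q=S_t$, and we are done. Otherwise there is an alternating bilinear form $\omega$ such that $\Delta(y)=\omega(Py,Qy)$ is a non-zero polynomial. Shrink $U$ so that $\Delta$ does not vanish on it. We claim that $\rho$ is constant on $U$.

Equation (5) with $t=1$ gives

$$\rho(y)=\frac{\omega(Py,S_1y)}{\omega(S_1y,Qy)},$$

where the denominator is non-zero on $U$. Write $\rho=r/q$ with coprime polynomials $r,q$. By (5) and Lemma 1, for each $t>0$ there is a polynomial $g_t$ with

$$qP+trQ=g_tS_t.\tag{6}$$

Applying $\omega(\cdot,Qy)$ shows that every $g_t$ divides the fixed non-zero polynomial $q\Delta$.

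The $g_t$ are pairwise coprime. Indeed, by (6), an irreducible common factor of $g_t$ and $g_{t'}$, with $t\ne t'$, divides all coordinates of $rQ$ and of $qP$. Each of $P$ and $Q$ has two coprime coordinates, so that factor would divide both $r$ and $q$.

Since $q\Delta$ has finitely many irreducible factors, all but finitely many $g_t$ are constant. Two such values of $t$ in (6) show that $rQ$ and $qP$ are linear maps. Thus $r$ and $q$ are constant, which proves the claim.

Now (5), Lemma 1 and our scaling yield

$$S_t=\frac{P+t\rho Q}{1+t\rho}\in\,]P,Q[.$$

*Step 3: representation on $X\times X$.* The maps $L_x$, $x\in X_1$, do not lie on a line, because the vectors $L_xy_*\sim R_{y_*}x$ span at least three dimensions. Apply Proposition 1 to $x\mapsto L_x$. We obtain a bilinear map $T$ on $E\times E$ with $T(x,\cdot)\sim L_x$ for $x\in X_1$. Thus $\star\sim T$ on $X_1\times X$.

For $y\in Y_1$ we have $T(x,y)\sim R_yx$ on $X_1$, so $T(\cdot,y)\sim R_y$ by Lemma 1. Thus $\star\sim T$ on $X\times Y_1$ as well.

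Let $h(x)$ be a $3\times3$ minor of $T(x,\cdot)$ which is non-zero somewhere on $X_1$. Suppose $x\in X$ and $h(x)\ne0$. Then $x\star Y_1$ spans at least three dimensions, so by Lemma 2(b) the section $x\star(\cdot)$ on $X$ is the normalization of a linear map. Comparing on $Y_1$ and using Lemma 1, we see that this map is a positive multiple of $T(x,\cdot)$. Hence

$$x\star y\sim T(x,y)\qquad\text{for all }x,y\in X\text{ with }h(x)\ne0.$$

Lemma 3 now applies to every section $(\cdot)\star y$ on $X$. By the symmetric argument it applies to every section $x\star(\cdot)$. So $T(X,X)\subseteq K$, and $x\star y$ always lies in the ranges of both $T(x,\cdot)$ and $T(\cdot,y)$.

If $x\star y\not\sim T(x,y)$, both ranges are one-dimensional. One of the vectors $x\star y$ and $T(x,y)$ is non-zero and lies in both ranges, so the ranges coincide. This proves the two conditions of Definition 3 on $X\times X$.

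Suppose that another bilinear map $T'$ satisfies $T'\sim\star$ on $X_1\times Y_1$. There $T'=\lambda(x,y)T$ with $\lambda>0$. By Lemma 1, $\lambda$ depends on neither variable. So $T'$ is a positive multiple of $T$ on $E\times E$.

*Step 4: passage to $\mathcal B$.* Denote the map just constructed by $T_X$, and scale it so that $T_X(x_0,y_1)=x_0\star y_1$. Let $X'\supseteq X$ be a larger polytope in $\mathcal B$. By (4), the pairs in $X_1\times Y_1$ are non-singular for $T_{X'}$. The uniqueness in Step 3 then shows that $T_{X'}$ extends $T_X$.

These polytopes are directed by inclusion and cover $\mathcal B$. So the $T_X$ define one positive bilinear map $T$ on $V\times V$, and $b\star b'$ lies in the ranges of $T(b,\cdot)$ and $T(\cdot,b')$.

If $b\star b'\not\sim T(b,b')$, the pair is singular for every $T_X$ with $b,b'\in X$. The common range is spanned by whichever of these two vectors is non-zero, and so does not depend on $X$. The pair is therefore singular for $T$. Hence $T$ represents $\star$.

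Finally, by (4) and Step 3, any other representing map is a positive multiple of $T$ on each $E\times E$. Evaluation at $(x_0,y_1)$ shows that the factor is always the same. ■

Condition (3) says nothing about the weights with which a mixture is transformed. Nevertheless, they must have the form found for Dempster's rule in [3, Theorem 7].

*Corollary 1:* Let $\star$ be a non-degenerate rule which commutes with convex closure. There is a function $k\ge0$ on $\mathcal B\times\mathcal B$, affine in each argument, with the following property. If $b\star\mathcal B$ has more than one point and $b$ is combinable with the convex combination $\sum_i\alpha_ib_i$, then

$$b\star\sum_i\alpha_ib_i=\sum_i\frac{\alpha_ik(b,b_i)}{\sum_j\alpha_jk(b,b_j)}\,(b\star b_i).$$

*Proof:* Put $k=\tau(T)$. By (4), $T(b,y)=k(b,y)\,(b\star y)$ for all $y\in\mathcal B$. Now use linearity in $y$. ■

### E. Sharpness

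The following examples on a finite frame with $n\ge3$ show that no clause of Theorem 1 can be omitted.

*1) Non-degeneracy is needed in both arguments.* Put $s=m_b(\Theta)$ and $b\star b'=(1-s^2)b'+s^2b_\Theta$. This rule is affine in $b'$, and moves monotonically and continuously along a segment as $s$ varies. So (3) holds, and $b_\theta\star\mathcal B=\mathcal B$. If the rule were represented, (4) would make the mass of $\Theta$ in $((1-s)b_\theta+sb_\Theta)\star b_\theta$ a quotient of affine functions of $s$. That mass is $s^2$.

*2) Both identities in (3) are needed.* Let $H(b)$ have masses proportional to $m_b(A)^2$. The non-degenerate rule $H(b)\oplus b'$ satisfies the first identity. Its section at $b'=b_\Theta$ does not preserve collinearity, so the rule is not represented.

*3) The mixture condition is needed.* Let $b_\Theta$ be neutral, and let no pair without $b_\Theta$ be combinable. Then (3) holds, because $b_\Theta$ is a vertex. For a representing $T$, the map $T(b,\cdot)$ would be invertible for $b$ near $b_\Theta$. Such $b$ would be combinable with every b.f.

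*4) Singular pairs must be allowed.* The disjunctive rule is given by $T(b_A,b_B)=b_{A\cup B}$. Declare the single pair $(b_\Theta,b_\Theta)$ non-combinable. The result is a non-degenerate rule still represented by $T$. By uniqueness, it is not exactly the normalization of any positive bilinear map.

## V. Associative rules

From now on $\Theta$ is finite and $\mathcal B$ is the whole belief space. Associativity is understood with $0\star b=b\star0=0$. We say that a rule *extends intersection* if

$$b_A\star b_B=b_{A\cap B}\qquad\text{whenever }A\cap B\neq\emptyset.$$

Nothing is required for disjoint sets, so the rules of Dempster, Yager, and Dubois and Prade all qualify.

### A. From associative rules to associative algebras

*Lemma 4:* Let $n\ge2$, and let $\star$ be an associative rule which commutes with convex closure and extends intersection. Then $\star$ is non-degenerate, and its representing map $T$ is associative.

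*Proof:* By (3), $b_\Theta\star\mathcal B=\mathcal B\star b_\Theta=\mathcal B$. So Theorem 1 applies. Write $xy=T(x,y)$. Left and right multiplication by $b_\Theta$ are diagonal in the basis $(b_A)$, with positive entries.

Choose a non-empty relatively open set $U\subseteq\mathcal B$ close to $b_\Theta$, so that left and right multiplication by $x$ and by $xy$ are invertible for all $x,y\in U$. For $x,y,z\in U$, all the pairs in the following computation are non-singular:

$$(xy)z\sim(x\star y)\star z=x\star(y\star z)\sim x(yz).$$

Thus $(xy)z=\lambda(x,y,z)\,x(yz)$ on $U^3$. By Lemma 1, $\lambda$ is independent of each variable. By trilinearity the identity holds on $V^3$ with constant $\lambda$. Taking $x=y=z=b_\Theta$ gives $\lambda=1$. ■

### B. Classification

For $\theta\in\Theta$, let $A\cap_\theta B$ equal $A\cap B$ if this set is non-empty, and $\{\theta\}$ otherwise.

**Theorem 2:** *Let $n\ge3$. A rule is associative, commutes with convex closure and extends intersection if and only if it has the form*

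$$m_{b\star b'}(C)\ \propto\sum_{A\wedge B=C}\frac{u(C)}{u(A)u(B)}\,m_b(A)\,m_{b'}(B)\qquad(C\ne\emptyset),\tag{7}$$

*where $u$ is a positive function on the non-empty sets, and $\wedge$ is either $\cap$ or one of the $n$ operations $\cap_\theta$. Here $b\star b'=0$ exactly when all the sums vanish.*

When $\wedge=\cap$ and $u$ is a prior probability, (7) is the modified Dempster rule of Fixsen and Mahler [10].

*Proof: Sufficiency.* The operation $\cap_\theta$ is associative, since it arises from $(2^\Theta,\cap)$ by collapsing the ideal $\{\emptyset,\{\theta\}\}$ to a point. In the basis $\epsilon_A=u(A)b_A$, the bilinear map in (7) is $\epsilon_A\epsilon_B=\epsilon_{A\wedge B}$, where $\epsilon_\emptyset=0$. It is positive and associative, and its normalization extends intersection. Theorem 1 gives (3).

*Necessity.* We work in the associative algebra $V$ of Lemma 4. If $|A|\ge2$, both conditional subspaces of $b_A$ have more than one point. By (4),

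$$b_Ab_B\sim b_{A\cap B}\sim b_Bb_A\qquad(|A|\ge2,\ A\cap B\ne\emptyset).\tag{8}$$

For $|A|\ge2$, let $e_A$ be the idempotent positive multiple of $b_A$. If $\emptyset\ne C\subseteq A$, then $e_Ab_C=\lambda b_C$ with $\lambda>0$, and idempotence gives $\lambda=1$. Likewise $b_Ce_A=b_C$. In particular $e_\Theta$ is a unit, which we denote by $1$.

Put $g_\theta=e_{\Theta\setminus\{\theta\}}$. For $\theta\ne\eta$, the set $C=\Theta\setminus\{\theta,\eta\}$ is non-empty, and both $g_\theta g_\eta$ and $g_\eta g_\theta$ are multiples of $b_C$. Therefore

$$g_\theta g_\eta=g_\theta g_\eta g_\theta=g_\eta g_\theta.$$

For every $A\subseteq\Theta$, including the empty set, define $\epsilon_A=\prod_{\theta\notin A}g_\theta$. Then $\epsilon_A\epsilon_B=\epsilon_{A\cap B}$. Repeated use of (8) gives $\epsilon_A=u(A)b_A$ with $u(A)>0$ for $A\neq\emptyset$. Positivity of $T$ gives $\epsilon_\emptyset\in K$.

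To identify $\epsilon_\emptyset$ we use the idempotents familiar from Solomon's Möbius algebra [16]:

$$\pi_S=\prod_{\theta\notin S}g_\theta\prod_{\theta\in S}(1-g_\theta)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\epsilon_A\qquad(S\subseteq\Theta).$$

They satisfy $\pi_S\pi_{S'}=0$ for $S\ne S'$, so the non-zero ones are linearly independent. There are $2^n$ sets $S$, while $\dim V=2^n-1$. Hence $\pi_S=0$ for some $S$, that is,

$$\epsilon_\emptyset=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|+1}u(A)\,b_A.$$

A two-element subset of $S$ would have a negative coefficient, contradicting $\epsilon_\emptyset\in K$. So either $\epsilon_\emptyset=0$, or $\epsilon_\emptyset=\epsilon_{\{\theta\}}$ for some $\theta$. Thus $T$ is the bilinear map in (7), with $\wedge=\cap$ or $\wedge=\cap_\theta$ respectively.

It remains to check a singular pair $(b,b')$, with common range $\mathbb Rc$. Multiplying by the unit gives $b=c=b'$. Moreover $b\,b_\eta\sim b_\eta$ for some $\eta$: take $\eta$ in a focal element of $b$ in the first case, and $\eta=\theta$ in the second. So the pair is $(b_\eta,b_\eta)$. There the rule agrees with (7), because it extends intersection. ■

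Under these hypotheses, conflicting mass is either discarded or sent entirely to one fixed element of the frame.

*Corollary 2:* Let $n\ge3$. Suppose an associative rule commutes with convex closure, extends intersection, and is invariant under permutations of $\Theta$. Then it combines exactly the pairs which Dempster's rule combines.

*Proof:* With $\wedge=\cap_\theta$, all pairs of distinct singletons combine to $b_\theta$, which violates invariance. So $\wedge=\cap$. ■

Theorem 2 and Corollary 2 fail for $n=2$. Let $b_\Theta$ be neutral, put $T(b_\eta,b_\zeta)=b_\zeta$ for all $\eta,\zeta\in\Theta$, and extend bilinearly. This rule meets all the other hypotheses, combines every pair, and is not commutative.

## VI. Conditional subspaces and Dempster's rule

We finally determine all rules which share with $\oplus$ both the commutativity property and the conditional subspaces described in [3].

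**Theorem 3:** *Let $n\ge2$. A rule commutes with convex closure and satisfies $b\star\mathcal B=\mathcal B\star b=\langle b\rangle$ for all $b$ if and only if it is the normalization of*

$$T_t(b,b')=D(b,b')+\sum_{\theta\in\Theta}(t_\theta-1)\,m_b(\theta)\,m_{b'}(\theta)\,b_\theta\tag{9}$$

*for some positive numbers $t_\theta$.*

*Proof: Sufficiency.* The map $T_t$ is positive and symmetric, so its normalization satisfies (3). Also $T_t(b,b_A)\sim D(b,b_A)$ for every $b$ and $A$. By (3), the conditional subspaces are those of $\oplus$.

*Necessity.* Since $\langle b_\Theta\rangle=\mathcal B$, the rule is non-degenerate. Let $T$ represent it.

Suppose $m_b(\Theta)>0$. Then $A$ is a focal element of $b\oplus b_A$ and contains all the others. So the $2^n-1$ points $b\oplus b_A$ are linearly independent, and are the vertices of $\langle b\rangle$. This simplex is also the convex closure of the non-zero $b\star b_A$. Hence

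$$b\star b_A=b\oplus b_{\sigma(A)}$$

for a permutation $\sigma$ of the non-empty sets. But $b\star b_A\in\mathcal B\star b_A=\langle b_A\rangle$, so its focal elements lie in $A$. Thus $\sigma(A)\subseteq A$ for all $A$, and summing cardinalities shows that $\sigma$ is the identity.

By (4), $T(b,b_A)\sim D(b,b_A)$ whenever $m_b(\Theta)>0$. The same holds with the arguments exchanged. For $|A|\ge2$, Lemma 1 gives positive constants with

$$T(\cdot,b_A)=\lambda_AD(\cdot,b_A),\qquad T(b_A,\cdot)=\mu_AD(b_A,\cdot).$$

Evaluating at $b_\Theta$ gives $\lambda_A=\mu_\Theta$ and $\mu_A=\lambda_\Theta$. So all these constants coincide, and we scale them to $1$.

For singletons, $T(\cdot,b_\theta)$ and $T(b_\theta,\cdot)$ take values in $\mathbb Rb_\theta$. Hence $T(b_\eta,b_\theta)=0$ for $\eta\ne\theta$, and $T(b_\theta,b_\theta)=t_\theta b_\theta$ with $t_\theta\ge0$. Thus $T=T_t$.

Let $p=\frac1n\sum_\theta b_\theta$. The set $p\star\mathcal B=\langle p\rangle$ contains every $b_\theta$, so the pairs $(p,b_A)$ are non-singular. As $b_\theta$ is a vertex of $\mathcal B$, it equals $p\star b_A$ for some $A$. By (9), this requires $A=\{\theta\}$ and $t_\theta>0$.

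The map $T_t$ has the unit $b_\Theta$, and $T_t(b,b_\theta)\sim b_\theta$ whenever $\theta$ lies in a focal element of $b$. As in the proof of Theorem 2, the only singular pairs are therefore the $(b_\theta,b_\theta)$. Now $p\star b_\theta\neq0$, while $b_\eta\star b_\theta=0$ for $\eta\ne\theta$. By (2), $b_\theta\star b_\theta\ne0$. So the rule is the normalization of $T_t$ at these pairs too. ■

*Corollary 3:* For $n\ge3$, Dempster's rule is the only associative rule which commutes with convex closure and satisfies $b\star\mathcal B=\mathcal B\star b=\langle b\rangle$ for all $b$.

*Proof:* Dempster's rule has these properties. By Theorem 3, any such rule is the normalization of some $T_t$, and so extends intersection. By Lemma 4, $T_t$ is associative. Given $\theta$, choose two-element sets $A,B$ with $A\cap B=\{\theta\}$. Writing $T_t$ as a product,

$$t_\theta b_\theta=(b_Ab_B)b_\theta=b_A(b_Bb_\theta)=b_\theta.$$

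Hence every $t_\theta$ equals $1$. ■

For $n=2$, the rules (9) are those of Section III-B. They are all associative, being of the form (7) with $\wedge=\cap$, $u(\Theta)=1$ and $u(\{\theta\})=1/t_\theta$. The bound $n\ge3$ is therefore exact.

## VII. Conclusions and perspectives

For non-degenerate rules satisfying the mixture condition, commutativity with convex closure is equivalent to normalized bilinearity, up to combinability at singular pairs. This identifies the rules in that class to which the convex methods of [3] apply, and turns questions about them into questions about bilinear maps. On finite frames with at least three elements, the two geometric properties of Dempster's rule found in [3], together with associativity, characterize it.

We have not classified the degenerate rules, which include examples that are not linear-fractional. Theorem 1 holds on infinite frames, but the proofs of Theorems 2 and 3 count dimensions and vertices. Their extension to general random sets is left open.
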